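# The Price of Foresight in Noisy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noisy decision tree may have to tolerate an adversary who controls errors as they arise, or a clairvoyant adversary who knows in advance which answers it will be allowed to corrupt. We show that, for every fixed noise rate, these two requirements are as far apart as possible, even for randomized algorithms. There is a total boolean function of $n$ variables that takes $O(n)$ queries against the first adversary and $\Omega(n\log n)$ against the second. Against an adversary with $b$ bits of advance information it takes $\Theta(n\min\{b+1,\log n\})$ queries. A second total function takes $O(n)$ queries in both models, but the number of rounds this requires is $O(\log n)$ in one and $n^{\Omega(1)}$ in the other. For one-round algorithms computing total functions, we show that the models agree up to a constant factor.

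## 1 Introduction

The cost of noise has been studied for decision trees [7, 18, 10], circuits [8] and broadcast protocols [6, 15], among other models. In each setting one has to decide how much of the noise is left to chance and how much to an adversary. This paper examines the effect of that decision on boolean decision trees.

### 1.1 Noisy Boolean Decision Trees

A noisy decision tree computes a function of $n$ bits from queries whose answers may be wrong. In the *random noise model* of Feige et al. [7], answers are wrong independently with probability $\varepsilon$. Every function can then be computed with $O(n\log n)$ queries. PARITY requires this many, while OR takes only $O(n)$.

Goyal and Saks [9] consider two stronger models as well. In the *fault tolerance*, or *static adversary*, model [15], an adversary assigns each query its own error probability, at most $\varepsilon$. In the *clairvoyant adversary* model of Feige and Kilian [6], each possible query is *flagged* with probability $\varepsilon$. The adversary sees all the flags and corrupts any flagged answers it likes.

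Goyal and Saks found that random and adversarial noise lead to different round complexities for deterministic comparison algorithms computing MAX. The difference arises because random noise supplies random bits, and it vanishes for randomized algorithms. Their results do not distinguish the two adversarial models. Their algorithms work in both because they rely on majority votes, which cannot be hurt by correcting an error. The general lower bounds of Gu, Li and Xu [10] already hold for random noise, and Ben-David et al. [2] study adversarial error rates without clairvoyance. We know of no earlier separation of the two adversarial models for decision trees.

We prove the largest possible separation, and determine how it grows with the adversary's knowledge. Call an adversary *online* if it sees a flag only when the corresponding query is made. Static adversaries are a special case. An adversary has *$b$ bits of foresight* if it receives a $b$-bit message about the flags before the computation starts, and then acts online. Throughout, $\varepsilon\in(0,1/2)$ is fixed and algorithms may err with probability $1/3$.

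**THEOREM 1.1.** *For all sufficiently large $n$ there is a total function $f:\{0,1\}^n\to\{0,1\}$ with the following properties.*

*(a) A deterministic algorithm computes $f$ against every online adversary with $O(n)$ queries in $O(\log n)$ rounds.*

*(b) For every integer $b\ge0$, the randomized query complexity of $f$ against $b$ bits of foresight is $\Theta(n\min\{b+1,\log n\})$, with no restriction on rounds.*

*In particular, $f$ takes $O(n)$ queries in the fault tolerance model and $\Omega(n\log n)$ in the clairvoyant model.*

Any algorithm can be protected against $b$ bits of foresight by repeating it $O(b+1)$ times (lemma 2.2). The theorem shows that in general nothing better is possible, up to the point where the algorithm may as well recover its whole input. The lower bound holds even though our adversary does not see the algorithm's coins. The algorithm in (a) bases every decision on majority votes, so that property alone does not protect against clairvoyance.

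Related questions have been studied in statistics. An adversary who makes only helpful changes can shift the threshold for community detection [14]. Oblivious and adaptive contamination of a sample are polynomially equivalent [3], but can differ polynomially [4]. Those results concern a sample given in one piece. Our separation comes from the adversary's influence on what the algorithm asks next.

### 1.2 Rounds

A parallel decision tree makes its queries in rounds. Goyal and Saks [9] proved that computing OR with $O(n)$ queries takes $\Omega(\log^*n)$ rounds, matching an algorithm of Newman [15]. For other functions the trade-off can depend exponentially on the adversary.

**THEOREM 1.2.** *For all sufficiently large $n$ and every integer $2\le r\le n^{1/31}$ there is a total function $g$ of $n$ bits that can be computed with $O(n)$ queries in $O(\log n)$ rounds against online adversaries, and with $O(n)$ queries in $r+O(\log n)$ rounds against clairvoyant adversaries. Every randomized algorithm computing $g$ in fewer than $r$ rounds against clairvoyant adversaries makes $\Omega(n\log n)$ queries.*

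For total functions, some adaptivity is necessary for any separation.

**THEOREM 1.3.** *If a total boolean function has a randomized one-round algorithm making $T$ queries in the random noise model, then it has a deterministic one-round algorithm making $O(T)$ queries in the clairvoyant model.*

The functions $f$ and $g$ are built for the purpose, and the idea is as follows. The input contains a string $x$ and a *lock*. When shown a rough copy of $x$, the lock releases one of many keys. Each key poses a search for a single 1, and all these searches lead to the same answer. Which key is released depends on a secret statistic of the errors in the copy.

An online adversary can choose the key, but gains nothing by doing so. An adversary with foresight chooses a key whose 1 it will be able to hide for a long time. The algorithm cannot remove enough errors to undo this choice, and cannot mask it by adding errors of its own.

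Section 2 defines the models and collects three tools. Section 3 analyzes an ideal lock. Section 4 builds the lock into a total function and proves theorem 1.1. Section 5 proves theorems 1.2 and 1.3, and section 6 lists open questions.

## 2 Preliminaries

For each variable and each $k\ge1$ there is an independent flag, set with probability $\varepsilon$. The answer to the $k$th query of that variable can be wrong only if this flag is set. Every adversary knows the input and the algorithm, sees the queries, and may use randomness of its own.

- An *online* adversary sees the flags of the queries made so far, including those of the current round.
- An adversary with *$b$ bits of foresight* also receives, at the start, a $b$-bit function of the flags, the input and its own randomness.
- A *clairvoyant* adversary sees all flags at the start.

An online adversary can produce any error probability $p\le\varepsilon$ by corrupting a flagged answer with probability $p/\varepsilon$.

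Our lower bounds apply to the expected number of queries, for the worst input and adversary. Our upper bounds are worst case, as are all bounds on rounds. Computation between queries is free. Logarithms are base 2, and constants may depend on $\varepsilon$.

To *read* a variable is to query it $C\log n$ times and take the majority. For large $C$, with probability $1-o(1)$ no run of $C\log n$ consecutive flags, among the first $n^2$ flags of any variable, is at least half set. We therefore treat all reads as correct, at an additive cost of $o(1)$ in the error probability. In particular, $O(n\log n)$ queries suffice for any function in any of the models.

The first tool is a version of the tournament of [7].

**LEMMA 2.1.** *There is a deterministic procedure that selects one of $k$ variables using $O(k)$ queries in $O(\log k)$ rounds, with the following guarantee. Suppose that one variable of value 1 is designated, independently of the flags not yet used. Then an event of probability at least $0.99$, depending only on the unused flags of these $k$ variables, ensures that the selected variable has value 1, whatever the adversary does.*

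*Proof.* Pad with zeros to a power of two and run a knockout tournament. At level $\ell$, query both contestants $C\ell$ times. The left one advances if its majority is 1, and otherwise the right one advances.

The flags a variable would use at level $\ell$ are fixed in advance. For large $C$, at least half of them are set with probability at most $4^{-\ell}/100$. With probability at least $1-\sum_{\ell\ge1}2^\ell4^{-\ell}/100=0.99$, this happens at no level $\ell$ to any of the $2^\ell$ variables in the subtree containing the designated variable. By induction, the survivor of each of these subtrees then has value 1. ∎

**LEMMA 2.2.** *If $T$ queries in the worst case suffice against online adversaries, then $O((b+1)T)$ suffice against $b$ bits of foresight.*

*Proof.* Run the algorithm $O(b+1)$ times in succession and take the majority. Against an online adversary, each run errs with conditional probability at most $1/3$, so the majority errs with probability at most $2^{-b}/3$. Each fixed value of the message defines an online adversary. Take a union bound over the $2^b$ values. ∎

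The third tool stores a string so that a constant fraction of the stored bits reveals few of the original bits. It is a form of the coset coding of Ozarow and Wyner [17].

**LEMMA 2.3.** *Let $V\ge1$ and $R\ge2$ be integers, and let $N=100RV$. There is a $V\times N$ matrix $G$ over $\mathbb F_2$, of rank $V$ and with rows of weight at most $2N/R$, with the following properties. Store $c\in\mathbb F_2^V$ as a uniformly random $\sigma$ satisfying $G\sigma=c$.*

*(i) Adaptive queries to fewer than $N/5$ bits of $\sigma$ can be simulated exactly, round for round, by querying fewer than $2R$ bits of $c$.*

*(ii) If $R=2$, any set of fewer than $N/10$ bits of $\sigma$ is uniformly distributed, whatever $c$ is.*

*Proof.* Let the entries of $G$ be 1 independently with probability $1/R$. A coordinate of the sum of $k\ge1$ distinct rows is 1 with probability
$$\tfrac12\big(1-(1-2/R)^k\big)\ge0.43\min\{k,R\}/R.$$
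By the Chernoff bound, the sum has weight less than $N\min\{k,R\}/(5R)$ with probability at most $e^{-5V}$. A row has weight more than $2N/R$ with probability at most $e^{-33V}$. By a union bound, some $G$ avoids all these events, and it has rank $V$.

For a set $Q$ of positions, let $W$ be the space of all $\alpha$ such that $\alpha G$ is supported in $Q$. The bits of $\sigma$ in $Q$ are uniform subject to $\langle\alpha G,\sigma\rangle=\langle\alpha,c\rangle$ for all $\alpha\in W$. In case (ii), $W=\{0\}$.

In case (i), every $\alpha\in W$ has weight less than $R$. Let $I(Q)$ be the union of their supports. A random element of $W$ has expected weight $|I(Q)|/2$, so $|I(Q)|<2R$. The set $I(Q)$ grows with $Q$. In each round the simulator queries the new bits of $c$ in $I(Q)$ and samples the answers from their conditional distribution. ∎

We call storing a string with $R=2$ *sealing* it.

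## 3 The steering lemma

Let $s$ be a large power of two, and put
$$m=s^2,\qquad \gamma=s^{-1/5},\qquad \delta=10^{-3}.$$
Divide $[m]$ into consecutive *segments* $I_1,\dots,I_s$ of length $s$.

An *instance* consists of $x\in\{0,1\}^m$, signs $w\in\{-1,1\}^m$, a sequence of distinct elements $p_1,\dots,p_s\in\mathbb Z_m$, and an *answer* $a\in\mathbb Z_m$. These four objects are chosen uniformly and independently. Let $y\in\{0,1\}^{\mathbb Z_m}$ be the indicator of $\{p_1,\dots,p_s\}$. The $j$th *key* is
$$K_j=\big(\{p_k:k\ne j\},\ a-p_j\big),$$
written as an $m$-bit string, with the set in sorted order. Someone holding $K_j$ obtains $a$ by finding the 1 of $y$ that the key omits.

A string $z\in\{0,1\}^m$ is *far* if it differs from $x$ in more than $s/20$ places of some segment. Let
$$D_j(z)=\sum_{i\in I_j:\ z_i\ne x_i}w_i .$$

**DEFINITION 3.1.** *The lock $L$ maps every far string to $0^m$. It maps any other $z$ to $K_j$, where $j$ is the least index with $D_j(z)>s^{3/4}$, or $j=1$ if there is none.*

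Consider the following game. A *target* $j^*\in[s]$ is chosen uniformly. Let $\tilde w$ agree with $w$ on $I_{j^*}$ and consist of fresh uniform signs elsewhere. Obtain $h$ from $x$ by setting each coordinate with $\tilde w_i=1$ to zero, independently with probability $\gamma$. Obtain $y'$ from $y$ by setting coordinate $p_{j^*}$ to zero. The pair $(h,y')$ is the *clue*.

A *player* receives the clue. It makes at most $2\delta m$ noise-free queries to $(x,y)$ and at most $q$ calls to $L$, in any adaptive order. It then lists at most $10\delta m$ elements of $\mathbb Z_m$.

**LEMMA 3.1.** *(Steering) If $q=O(\log^2m)$ and $m$ is sufficiently large, the list contains $a$ with probability at most $0.06$.*

*Proof.* Let $\xi$ consist of $y$, $p_{j^*}$, $a$ and the player's coins. It determines $y'$ and $K_{j^*}$, and it is independent of $(x,w,h,j^*)$.

In the *ideal run*, far calls are answered by $0^m$ and all other calls by $K_{j^*}$. A call $z$ is *stray* if it is not far, and either $D_{j^*}(z)\le s^{3/4}$ or $D_j(z)>s^{3/4}$ for some $j\ne j^*$. If the ideal run has no stray call, it coincides with the real run. We bound three events in the ideal run.

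*The list contains $a$.* Condition on $x$, $h$, the coins and $K_{j^*}$. Since $a$ is uniform, $p_{j^*}$ remains uniform among the $m-s+1$ zeros of $y'$. Run the player with queries to $y$ answered according to $y'$. Collect the positions of $y$ it queries, and the values of $p_{j^*}$ for which its list would contain $a$. This is a fixed set of at most $12\delta m$ positions, and the ideal run can succeed only if $p_{j^*}$ lies in it. The probability is at most $12\delta+o(1)$.

*More than $s/20$ positions of $I_{j^*}$ are queried.* The vector $\tilde w$ is uniform whatever $j^*$ is, so $(x,h,\xi)$ is independent of $j^*$. This triple determines the ideal run. At most $40\delta s$ segments receive more than $s/20$ queries, so the probability is at most $40\delta$.

*A stray call is made while at most $s/20$ positions of $I_{j^*}$ have been queried.* Fix $\xi$ and $j^*$. The lock's answers reveal something about $x$. As in [5], we handle this by a union bound over the possible answers.

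Fix a script of fewer than $q$ answers, each $0^m$ or $K_{j^*}$. Run the player with its calls answered from the script, and let $z$ be its next call. We regard $z$ as defined only if at most $s/20$ positions of $I_{j^*}$ have been queried by then. There are fewer than $2^q$ scripts, so it suffices to show that $z$ is defined and stray with probability $e^{-\Omega(\sqrt s)}$.

For $j\ne j^*$, the signs $w_i$ with $i\in I_j$ are independent of $(x,h)$, and hence of $(x,z)$. Hoeffding's inequality gives $\Pr[D_j(z)>s^{3/4}]\le e^{-\sqrt s/2}$.

From now on we look only at $I_{j^*}$. Except with probability $e^{-\Omega(s)}$, the string $h$ has at least $0.45s$ zeros there and differs from $x$ in at most $0.01s$ places. If this holds and $z$ is defined and not far, then the following event $E$ occurs: $z$ is defined, $h$ has at least $0.45s$ zeros, and $z$ differs from $h$ in at most $0.06s$ places.

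Both $E$ and $z$ are determined by $h$ and the answers to the queries. Condition on this information and suppose that $E$ holds. The pairs $(x_i,w_i)$ remain independent. The expected contribution of coordinate $i$ to $D_{j^*}(z)$ is as follows.

- If $h_i=z_i=0$ and $i$ was not queried, it is $\Pr[x_i=1\mid h_i=0]=\gamma/(2+\gamma)\ge\gamma/3$. This is because a hidden 1 always has $w_i=1$.
- In every other case with $h_i=0$, it is nonnegative, since $w_i$ is unbiased when $x_i=0$.
- If $h_i=z_i=1$, it is 0.
- If $h_i=1$ and $z_i=0$, it is $\mathbb E[w_i\mid h_i=1]=-\gamma/(2-\gamma)\ge-\gamma$.

The first case covers at least $(0.45-0.05-0.06)s=0.34s$ coordinates, and the last at most $0.06s$. The conditional mean of $D_{j^*}(z)$ is therefore at least $\gamma s/20=s^{4/5}/20$. By Hoeffding's inequality, $D_{j^*}(z)\le s^{3/4}$ has conditional probability $e^{-\Omega(s^{3/5})}$. So the third event has probability $o(1)$.

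In total, the player succeeds with probability at most $52\delta+o(1)\le0.06$. ∎

## 4 Proof of the main theorem

Let $m$ be the largest power of 4 with $m^{30}\le n$, and let $R=m\lceil\log n\rceil^2$. Note that $\log m=\Theta(\log n)$.

### 4.1 The function

**The table.** We first represent $L$ by a table of polynomial size. Take a complete binary tree with leaves $[m]$. A string $z$ gives each node a *state*, determined by the bits of $z$ below it.

- For a node whose leaves lie within one segment, the state is the number of disagreements with $x$ and the sum of their signs.
- For a higher node, the state records whether some segment below it has more than $s/20$ disagreements. It also records the least $j$ below it with $D_j(z)>s^{3/4}$, if there is one.

Each node has at most $m^2$ states. The states of two siblings determine the state of their parent, and the state of the root determines $L(z)$.

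We hide the states behind random names, as in the generic group model [19]. A *label* is a string of $10\log m$ bits. For each node $v$ other than the root, choose a uniformly random injection $\lambda_v$ from pairs (state, number in $[m^5]$) to labels. The at most $m^7$ labels in its image are *genuine*. The table has three kinds of entries.

- A leaf $v$ has an entry for each bit value. It holds $\lambda_v(\text{state},\rho)$ for the corresponding state. Here and below, $\rho\in[m^5]$ is uniform and is chosen afresh for each entry.
- An internal node $v$ other than the root has an entry for each pair of labels. If these are genuine labels of its two children, the entry holds $\lambda_v(\text{state},\rho)$ for the resulting state. Otherwise it holds zeros.
- The root has an entry for each pair of labels. Its content is the resulting value of $L$ if both labels are genuine, and $0^m$ otherwise. This content is sealed, so the entry has $200m$ bits.

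By working up the tree, one evaluates $L(z)$ from $O(m\log m)$ bits of the table in $O(\log m)$ rounds. Pad the table with zeros to $m^{22}$ bits.

**The input.** Divide the variables into three parts of size $\lfloor n/3\rfloor$, ignoring any that remain. Each part holds a string.

1. Part 1 holds the $2m$ bits of $(x,y)$.
2. Part 2 holds the table, stored by lemma 2.3 with parameter $R$. This takes at most $m^{24}$ bits.
3. Part 3 holds $m$ *sheets*, indexed by $\mathbb Z_m$. Each is a string of $m^{26}$ bits, sealed separately.

A part holding $N$ bits is cut into $N$ *blocks* of $k=\lfloor n/(3N)\rfloor$ variables, and each bit is the parity of its block. In every part, $k\ge4m$ and $kN\ge n/4$.

To write a bit, choose a uniformly random set of *active* positions in its block. There is one active position in part 1, and there are $m$ in parts 2 and 3. Fill these positions uniformly subject to the required parity. All other variables are 0.

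Let $X$ denote the values of the variables in parts 1 and 2. Call $X$ *valid with answer $a$* if the above procedure can produce it from an instance with answer $a$. A valid $X$ has at most $2m^{25}$ ones. Listing them gives an injective description $\langle X\rangle$, which we write as a nonzero string of $m^{26}$ bits.

The definition of $f$ follows the cheat sheet method of Aaronson, Ben-David and Kothari [1]. Every assignment to part 3 determines the contents of the sheets, so $f$ is total.

**DEFINITION 4.1.** *$f=1$ if and only if, for some $a$, $X$ is valid with answer $a$ and sheet $a$ contains $\langle X\rangle$.*

### 4.2 Upper bound

The algorithm has five steps. It outputs 0 if it meets malformed data.

1. Run the tournament in the block of each $x_i$, in parallel. Read the winner and call its value $z_i$.
2. Evaluate $L(z)$ from the table, reading every variable needed. Interpret the result as a key $(P,d)$.
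3. Run the tournament on the union of the blocks of $y_p$ for $p\notin P$. If the winner lies in the block of $y_p$, set $a'=d+p$.
4. Read sheet $a'$. Output 0 unless it contains $\langle X'\rangle$ for some $X'$ that is valid with answer $a'$.
5. Run the tournament on $X\oplus X'$ and read the winner. Output 1 if its value is 0, and output 0 otherwise.

One bit of the table is the parity of at most a $2/R$ fraction of part 2. Step 2 therefore costs $O(m\log m\cdot n\log n/R)=O(n)$ queries. Step 4 costs $O(n\log n/m)$, and the other steps cost $O(n)$. There are $O(\log n)$ rounds.

Suppose that $f=0$. If step 5 is reached then $X\ne X'$, and a disagreement is found with probability at least $0.99$.

Suppose that $f=1$. The events of lemma 2.1 for different blocks are independent. So with probability $1-o(1)$ the string $z$ is not far, and step 2 yields a key $K_j$. An online adversary has seen no flag of the blocks of $y$, so $j$ is independent of those flags. Step 3 therefore finds $p_j$ with probability at least $0.99$, and the algorithm then outputs 1.

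This proves (a). The upper bound in (b) follows from lemma 2.2 and the general bound $O(n\log n)$.

### 4.3 Lower bound

We use two distributions on inputs. In both, $X$ is generated from a random instance. In the *blank* distribution all sheets contain zeros, so $f=0$. The *filled* distribution differs in that sheet $a$ contains $\langle X\rangle$, so $f=1$.

Choose $j^*$ and $\tilde w$ as in section 3, and let $e_j$ be the active variable in the block of $y_{p_j}$. We *mark* variables as follows.

- The variable $e_{j^*}$ is marked.
- Each variable of parts 2 and 3 is marked independently with probability $\gamma$.
- So is each variable in the block of an $x_i$ with $\tilde w_i=1$.

The *hint* is the input with all marked variables set to 0. Its block parities in part 1 form the clue $(h,y')$, with the same joint distribution as in the game.

The next three lemmas turn an algorithm for $f$ into a player. The first replaces heavily repeated queries by noise-free ones, in the manner of [7].

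**LEMMA 4.1.** *Let $b\le(\log s)/10$, and suppose that $t=\lfloor(b-3)/\log(2/\varepsilon)\rfloor$ is at least 1. Suppose an algorithm computes $f$ with $T$ expected queries against $b$ bits of foresight. Then there is an algorithm $A$, with no more rounds, that receives the hint and makes noise-free queries. On each of the two distributions, $A$ errs with probability at most $0.34$ and makes at most $2T/t+\sqrt\gamma\,n$ queries in expectation.*

*Proof.* Put $\eta=\sqrt\gamma=s^{-1/10}$. By the choice of $t$,
$$(\varepsilon/2)^t\ge8\cdot2^{-b}\ge\eta.\tag{1}$$

The algorithm $A$ declares each variable outside the blocks of $y$ *scrambled*, independently with probability $\eta$. It runs the given algorithm and answers its queries as follows.

- The first $t$ queries to an unscrambled variable receive its value in the hint.
- The first $t$ queries to a scrambled variable receive its true value, flipped independently with probability $\varepsilon/2$.
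- All later queries receive the true value.

Thus $A$ needs a noise-free query only for variables that are scrambled or are queried more than $t$ times. We show that an adversary with $b$ bits of foresight can produce the same answers. We may give it the instance, because the given algorithm is correct for every fixed input and adversary.

*The blocks of $y$.* The adversary picks $j_0\in[s]$ uniformly. Its message is the least $d\in\{0,\dots,2^b-1\}$ such that the first $t$ flags of $e_{j_0+d}$ are all set, with indices taken modulo $s$. If there is no such $d$, the message is 0. By (1), this happens with probability at most $\exp(-2^b\varepsilon^t)\le e^{-8}$.

Condition on the existence of $d$, and put $j^*=j_0+d$. Both this event and the value of $d$ are independent of $j_0$, the instance, the input, and the flags outside the blocks of $y$. So $j^*$ is uniform and independent of the last three. In the blocks of $y$, the adversary corrupts the first $t$ answers for $e_{j^*}$ and nothing else.

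*The other variables.* The adversary now samples $\tilde w$. Given the input and $\tilde w$, the error patterns that $A$ produces on the first $t$ queries of different variables are independent. Each has a law of the form
$$\eta\cdot\mathrm{Bernoulli}(\varepsilon/2)^t+(1-\eta)\big((1-\gamma')[0^t]+\gamma'[1^t]\big).$$
Here $[u]$ is the point mass at $u$, and $\gamma'\in\{0,\gamma\}$ is known to the adversary.

After a prefix containing a 0, the conditional probability of an error is at most $\varepsilon/2$. After the prefix $1^\ell$ with $0\le\ell<t$, it is at most
$$\frac\varepsilon2+\frac{\gamma}{\eta(\varepsilon/2)^\ell}\le\frac\varepsilon2+(\varepsilon/2)^{t-\ell}\le\varepsilon,$$
by (1). So the adversary can generate these patterns online.

The conditioning multiplies the error probability and the expected cost by at most $1/(1-e^{-8})$. The stated bounds follow. ∎

A *reader* is defined like a player, except that in place of calling $L$ it queries fewer than $2R$ bits of the table.

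**LEMMA 4.2.** *In the setting of lemma 4.1, if $T\le10^{-7}nt$, then there is a reader, with no more rounds than the given algorithm, whose list contains $a$ with probability at least $0.2$.*

*Proof.* For large $n$, the algorithm $A$ makes $Q\le10^{-6}n$ queries in expectation.

In each block, choose a *pivot* uniformly among the marked active positions. The exception is part 1, where the pivot is the active position if the hint is 0 there, and there is no pivot otherwise. Every block of parts 2 and 3 has a pivot, except with probability at most $ne^{-\gamma m}=o(1)$.

The hint is 0 at every pivot. In parts 2 and 3, the other active values are uniform and independent of the block's bit. So a simulator given only the clue can generate the hint, the pivots, and the values of all other variables. It needs the bit of a block only when $A$ queries that block's pivot.

Say that a sheet is *opened* once a tenth of its pivots have been queried. Given $X$, part 3 is generated from the contents of the sheets using fresh randomness. By lemma 2.3(ii), the runs on the blank and filled distributions can be coupled, except with probability $o(1)$, to agree until sheet $a$ is opened. Their acceptance probabilities differ by at least $0.32$. Hence, on the blank distribution,
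$$\Pr[\text{sheet }a\text{ is opened}]\ge0.32-o(1).\tag{2}$$

From now on we use only the blank distribution. Given the bit of a block and everything outside the block, the joint law of its values, marks and pivot is invariant under permutations of its positions. So at any moment, all unqueried positions of the block at which the hint is 0 are equally likely to be the pivot. While fewer than $k/4$ positions have been queried, there are at least $k-m-k/4\ge k/2$ of these.

Each such query thus hits the pivot with probability at most $2/k$. In expectation, at most $4Q/k$ blocks of a part receive $k/4$ or more queries. The expected fraction of blocks of a part whose pivots are queried is therefore at most $6Q/(kN)\le24Q/n$. By Markov's inequality, this fraction exceeds $\delta$ in some part with probability at most $72Q/(\delta n)\le0.072$.

The reader runs the simulation, stopping before any round that would push one of these fractions above $\delta$.

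- For part 1 it makes at most $2\delta m$ queries to $(x,y)$.
- For part 2 it queries fewer than $2R$ bits of the table, by lemma 2.3(i).
- It generates the blank part 3 itself, and lists the opened sheets. There are at most $10\delta m$ of them.

Each round of $A$ is simulated in one round. By (2), the list contains $a$ with probability at least $0.32-0.072-o(1)\ge0.2$. ∎

**LEMMA 4.3.** *Every reader can be simulated, up to an error of $O(1/m)$ in total variation, by a player making at most $\lceil\log n\rceil^2$ calls to $L$.*

*Proof.* When the reader touches an entry of a node other than the root, give it the whole entry. It touches at most $2R\le m^2$ entries. A label is *issued* at $v$ when it is obtained as a value of $\lambda_v$ from a touched entry. It is *named* at $v$ when it occurs, in the place belonging to $v$, in the index of a touched entry of the parent of $v$.

The player attaches to each issued label an assignment to the leaves below its node. It treats a newly touched entry as follows.

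- Suppose the entry belongs to a leaf, or belongs to another non-root node and has both index labels already issued. The player issues a uniformly random label not yet issued or named at that node. It attaches the bit value, or the concatenation of the two assignments.
- Suppose the entry belongs to the root and both index labels have been issued. They define a string $z$, and the content is $L(z)$. By lemma 2.3(ii), the player need not call $L$ until $20m$ bits of this entry have been queried.
- Any other entry is given content zero, sealed if it belongs to the root.

This takes at most $2R/(20m)\le\lceil\log n\rceil^2$ calls.

Fix the instance and expose the real table as it is touched. Call a step *bad* if it names a genuine label that has not been issued, or draws a number $\rho$ already drawn at the same node. As long as no step has been bad, each $\lambda_v$ is uniform among the injections that agree with the issued labels and avoid the other named labels. So the next step is bad with probability at most
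$$\frac{2m^7}{m^{10}-2m^2}+\frac{m^2}{m^5}=O(m^{-3}).$$
If it is not bad, its outcome has the distribution used by the player. Moreover, each issued label encodes the state of its attached assignment, so the contents of the root entries agree. Summing over at most $m^2$ steps proves the lemma. ∎

Lemmas 4.2 and 4.3 would give a player succeeding with probability $0.2-o(1)$, contrary to lemma 3.1. Hence $T>10^{-7}nt=\Omega((b+1)n)$ whenever $b\le(\log s)/10$ and $t\ge1$. An adversary with more foresight can use just $\lfloor(\log s)/10\rfloor$ bits, which gives $\Omega(n\log n)$.

Finally, if $t<1$ then $b=O(1)$. On a filled input, flipping any variable of $X$ changes $f$. Each of these variables must then be queried with probability at least $1/3$, even without noise, which gives $\Omega(n)$. This completes the proof of theorem 1.1. ∎

## 5 Rounds

### 5.1 An exponential gap

*Proof of theorem 1.2.* We add to the table a slow route to the answer. Take $r\le m$ arrays $C_1,\dots,C_r$, each indexed by labels. Let $\alpha_1$ be the zero label, and let $\alpha_2,\dots,\alpha_r$ be independent uniform labels. Set $C_k[\alpha_k]=\alpha_{k+1}$ for $k<r$ and $C_r[\alpha_r]=a$, and set all other entries to zero. The table still fits in $m^{22}$ bits. Define $g$ by definition 4.1, using this table.

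*Upper bounds.* The algorithm of section 4.2 applies unchanged against online adversaries. Against a clairvoyant adversary, replace steps 1–3 by following the arrays. This uses $O(m\log m)$ bits of the table, hence $O(n)$ queries, and takes $r$ rounds. When all reads are correct, everything before step 5 is determined by the input. So lemma 2.1 applies to step 5.

*Lower bound.* Take $b=\lfloor(\log s)/10\rfloor$, so that $t=\Omega(\log n)$. Suppose an algorithm uses fewer than $r$ rounds and at most $10^{-7}nt$ queries. The proofs of lemmas 4.1 and 4.2 do not depend on the contents of the table. They give a reader with fewer than $r$ rounds that succeeds with probability at least $0.2$.

If this reader touches $C_r[\alpha_r]$, then for some $k\ge2$ it touches $C_k[\alpha_k]$ without having touched $C_{k-1}[\alpha_{k-1}]$ in an earlier round. Replacing both entries by zero leaves its queries unchanged up to and including that round, and makes its run independent of $\alpha_k$. For each $k$, the event therefore has probability at most $m^2/m^{10}$.

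We may thus set $C_r[\alpha_r]$ to zero at a loss of $o(1)$. The arrays are then independent of everything else, and the reader can generate them itself. Lemmas 4.3 and 3.1 give a contradiction as before. ∎

### 5.2 One round

In this subsection $f$ is any nonconstant total boolean function, and $x$ is an input to it. A set of coordinates is a *sensitive block* at $x$ if flipping it changes $f$. Let $S(x)$ be the set of coordinates that are sensitive on their own. A *certificate* for $x$ is a set that meets every sensitive block.

We need a weighted form of the bound on certificate size in terms of sensitivity. The first step is Huang's argument [11], whose weighted version appears in [13]. The second adapts the bounds on block sensitivity in [16, 12].

**LEMMA 5.1.** *Suppose that $p_i>0$ for all $i$, and $\sum_{i\in S(x)}p_i\le1$ for every $x$. Then every $x$ has a certificate $C$ with $\sum_{i\in C}p_i^5\le18$.*

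*Proof.* First we show that every nonempty monomial $M$ of the multilinear polynomial of $f$ satisfies
$$\sum_{i\in M}p_i^2\le1.\tag{3}$$
Set the variables outside $M$ to 0. The restricted function has full degree, so its sum modulo 2 with PARITY is constant on a set $H$ containing more than half of $\{0,1\}^M$. Adjacent points of $H$ have different values of $f$.

Start with the $1\times1$ zero matrix $U$, and for each $i\in M$ replace $U$ by $\begin{pmatrix}U&p_iI\\p_iI&-U\end{pmatrix}$. The result is symmetric, with entries $\pm p_i$ on the cube edges in direction $i$ and zeros elsewhere. It has trace 0 and satisfies $U^2=\theta^2I$, where $\theta=(\sum_{i\in M}p_i^2)^{1/2}$. Its $\theta$-eigenspace has dimension $2^{|M|-1}$, so it contains a nonzero vector supported on $H$. At a point $u$ where this vector is largest in absolute value, $\theta\le\sum_{i\in S(u)}p_i\le1$. This proves (3).

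Now fix $x$ and any list $B_1,\dots,B_k$ of sensitive blocks at $x$, with repetitions allowed. Let $k_i$ count the blocks containing $i$, and put $c=\max_ik_i/(kp_i^4)$. We show that $c\ge1/18$.

If $k_i=0$, let $\phi_i=0$. Otherwise let $d=\lceil\frac\pi2\sqrt{k_i}\rceil\le3\sqrt{k_i}$ and
$$\phi_i(\tau)=\tfrac12\Big(1-T_d\big(1-\tau(1-\cos(\pi/d))\big)\Big),$$
where $T_d$ is the Chebyshev polynomial. Then $\phi_i(0)=0$ and $\phi_i(1)=1$, and $\phi_i$ maps $[0,k_i]$ into $[0,1]$.

For $u\in\{0,1\}^k$, substitute $x_i+(1-2x_i)\,\phi_i\big(\sum_{\ell:\,i\in B_\ell}u_\ell\big)$ for the $i$th variable in the polynomial of $f$. The resulting polynomial in $u$ takes values in $[0,1]$. It equals $f(x)$ at 0 and $1-f(x)$ at each unit vector. Any such polynomial has degree at least $\sqrt{k/2}$, by the symmetrization argument of Nisan and Szegedy [16]. By (3), its degree is at most $\max_M\sum_{i\in M}3\sqrt{k_i}\le3\sqrt{ck}$. Hence $c\ge1/18$.

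By the minimax theorem, there is a probability vector $\nu$ with $\sum_{i\in B}\nu_i/p_i^4\ge1/18$ for every sensitive block $B$. If $B$ is minimal, all its coordinates are sensitive at the input obtained by flipping $B$, so $\sum_{i\in B}p_i\le1$. Some $i\in B$ therefore has $p_i^5\le18\nu_i$. The set $C=\{i:p_i^5\le18\nu_i\}$ is the required certificate. ∎

*Proof of theorem 1.3.* Discard the variables on which $f$ does not depend. Suppose the given algorithm queries variable $i$ a random number $t_i$ of times, with mean $\mu_i$. Then $\mu_i\ge1/3$. Put $q_i=\varepsilon^{12\mu_i}$. In the spirit of the nonadaptive lower bounds of [18, 8], we claim that $Z=\sum_{i\in S(x)}q_i\le4$ for every $x$.

Assume that $S(x)$ is nonempty. Compare $x$ with the input obtained by flipping a coordinate $i\in S(x)$ chosen with probability $q_i/Z$. The two output distributions are at distance at least $1/3$. The event $t_i>12\mu_i$ contributes at most $1/12$ to this distance.

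Given the coins, the likelihood ratios for the remaining coordinates are independent under $x$. Each has mean 1 and variance at most $\varepsilon^{-t_i}\le1/q_i$, because $\varepsilon^2/(1-\varepsilon)+(1-\varepsilon)^2/\varepsilon\le1/\varepsilon$. By Cauchy–Schwarz, they contribute at most
$$\tfrac12\Big(\sum_{i\in S(x)}(q_i/Z)^2/q_i\Big)^{1/2}=\frac1{2\sqrt Z}.$$
So $1/3\le1/12+1/(2\sqrt Z)$, which proves the claim.

Apply lemma 5.1 with $p_i=q_i/4$. Query variable $i$ often enough that, with probability at least $1-p_i^5/54$, fewer than half of its flags are set. This takes $O(\mu_i)$ queries, and so $O(T)$ in total. Evaluate $f$ on the majorities. With probability at least $2/3$, the majorities are correct on the whole certificate of the input, whatever the adversary does. ∎

## 6 Further Work

For total functions, clairvoyance costs only a constant factor in one round, and can cost a factor $\Theta(\log n)$ in $O(\log n)$ rounds. We do not know whether a logarithmic gap already occurs with two rounds, or with $O(\log^*n)$.

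Our functions are artificial, and the matrices of lemma 2.3 are obtained by a probabilistic argument. It would be interesting to find a familiar problem, such as a comparison problem, for which foresight matters.

Goyal and Saks [9] asked for a characterization of the query complexity and the rounds–queries trade-off of an arbitrary boolean function. By theorems 1.1 and 1.2, any such characterization up to constant factors must treat the two adversarial models separately. Identifying the functions on which they agree would be a first step.

## References

[1] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. *STOC* 2016.

[2] S. Ben-David, M. Göös, R. Kothari, T. Watson. When is amplification necessary for composition in randomized query complexity? arXiv:2006.10957, 2020.

[3] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC* 2025.

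[4] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS* 2023.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS* 2015.

[6] U. Feige, J. Kilian. Finding OR in a noisy broadcast network. *Inf. Process. Lett.* 73(1–2): 69–75, 2000.

[7] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23(5): 1001–1018, 1994.

[8] P. Gács, A. Gál. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Trans. Inf. Theory* 40(2): 579–583, 1994.

[9] N. Goyal, M. Saks. Rounds vs. queries tradeoff in noisy computation. *Theory of Computing* 6: 113–134, 2010. Extended abstract in *SODA* 2005.

[10] Y. Gu, X. Li, Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

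[11] H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.* 190(3): 949–955, 2019.

[12] R. Kulkarni, A. Tal. On fractional block sensitivity. *Chicago J. Theoret. Comput. Sci.*, 2016.

[13] D. V. Mathews. The sensitivity conjecture, induced subgraphs of cubes, and Clifford algebras. Preprint, 2019.

[14] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? *STOC* 2016.

[15] I. Newman. Computing in fault tolerance broadcast networks. *IEEE Conference on Computational Complexity* 2004, 113–122.

[16] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4: 301–313, 1994.

[17] L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.* 63(10): 2135–2157, 1984.

[18] R. Reischuk, B. Schmeltz. Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound. *FOCS* 1991, 602–611.

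[19] V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT* 1997.
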